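# Adaptive tail index estimation: how much of the grid must be remembered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive validation tunes the Hill estimator by comparing its values on a grid of about $\log n$ extreme sample sizes. We ask whether this grid has to be held in memory. Consider estimators that read the sample once and keep $m\gtrsim\log n$ bits. We show that their best rate under a von Mises condition with unknown parameter $\rho$ is
$$
(\Lambda/n)^{|\rho|/(1+2|\rho|)},\qquad \Lambda\asymp\log\log n+\frac{(\log n)^2}{m}.
$$
When $\rho$ is known, order $\log n$ bits give $\Lambda\asymp1$. With that memory, adaptation costs $\log n$. The unconstrained price $\log\log n$ is attainable exactly when $m\gtrsim(\log n)^2/\log\log n$. The upper bound follows from a non-asymptotic oracle inequality that needs only regular variation. The lower bound covers all randomized one-pass algorithms.

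**Keywords:** Hill estimator; Adaptive validation; Memory constraints; Minimax lower bounds.

## 1 Introduction

Inference on heavy tails starts with the tail index. Let $X_1,\dots,X_n$ be independent with distribution function $F$, and suppose that for some $\gamma>0$ the survival function $\bar F=1-F$ satisfies
$$
\bar F(tx)/\bar F(t)\to x^{-1/\gamma}\quad\text{as }t\to\infty,\qquad x>0. \tag{1.1}
$$
The estimator of Hill (1975) averages the logarithmic excesses of the $k$ largest observations. Its standard deviation is about $\gamma/\sqrt k$, while its bias depends on the unknown speed of convergence in (1.1). Belzile & Davison (2026) review the methods for choosing $k$.

If that speed is described by a known second order parameter $\rho<0$, the optimal rate is $n^{-|\rho|/(1+2|\rho|)}$ (Hall & Welsh, 1984). If $\rho$ is unknown, $n$ must be replaced by $n/\log\log n$ (Carpentier & Kim, 2015; Boucheron & Thomas, 2015). Lederer, Sabourin & Taheri (2025) study a rule in the style of Lepski (1990) that evaluates the Hill estimator on a geometric grid only. It has guarantees under (1.1), is nearly optimal under a von Mises condition, and makes $O((\log n)^2)$ comparisons.

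Their rule thus reduces the sample to about $\log n$ numbers. A statistician who knows $\rho$ needs only a threshold, a count and a sum. Is the larger summary a feature of the method, or does adaptation require it?

To make the question precise, call $\hat\gamma$ an *$m$-bit estimator* if it is a function of $S_n$, where $S_0$ is fixed and
$$
S_t=\Phi_t(S_{t-1},X_t,U_t)\in\{0,1\}^m,\qquad 1\le t\le n. \tag{1.2}
$$
The $U_t$ are independent random seeds. The maps $\Phi_t$ are measurable and may depend on $n$, and computation within a step is unrestricted. Our main result, Theorem 3, determines up to constants the factor $\Lambda$ by which adaptation divides the sample size.

| Second order parameter | Memory in bits | Optimal order of $\Lambda$ |
|---|---|---|
| known | $m\gtrsim\log n$ | $1$ |
| unknown | $\log n\lesssim m\lesssim(\log n)^2/\log\log n$ | $(\log n)^2/m$ |
| unknown | $m\gtrsim(\log n)^2/\log\log n$ | $\log\log n$ |

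Suppose that only $M$ Hill estimators can be tracked at once. Splitting the sample into $(\log n)/M$ parts and taking a union bound over the grid would cost the product of $(\log n)/M$ and $\log\log n$. Our rule pays their sum, and no other use of $M\log n$ bits does better.

Inference with finite memory goes back at least to Hellman & Cover (1970); see Wu, Wang & Deng (2026) for recent work on means. Szabó & van Zanten (2020) study adaptation under communication constraints. We know of no earlier memory lower bound for adaptive tail index estimation.

Two lines of work are closest to our lower bound. Shamir (2014), Braverman et al. (2016) and Dagan & Shamir (2018) obtain sample–memory or sample–communication trade-offs for finding one signal among many. Arguments of that type account for one factor $\log n$, the number of grid points. Braverman, Garg & Woodruff (2020) show that computing the majority of $n$ random bits takes order $\log n$ bits, and they treat multiple copies of this problem. We borrow their idea of adding up information over time lags. We need both logarithms at once, at a signal strength that grows with $n$, and obtain them by a killing argument. Our upper bound borrows the budget device of Assadi & Wang (2020).

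Section 2 describes the validation rule for a generic family of estimators. Section 3 applies it to a one-pass Hill estimator under (1.1). Section 4 proves that the resulting trade-off is optimal. Three technical proofs are in the Appendix.

## 2 Adaptive validation with bounded memory

We cut the stream into *slots* of $\nu$ consecutive observations and estimate a real parameter $\theta$. Later, $\theta$ will be $\log\gamma$, and level $j$ will correspond to $k=4^j$.

**Condition 1 (Probes).** There are $N$ levels $j_0,\dots,j_1$, with known tolerances $w_j>0$ such that $w_{j+1}=w_j/2$. Each level has a statistic $V$ computed from one slot, called a *probe*. For some unknown level $j^*$,
$$
\mathbb P(|V-\theta|>w_j)\le\varepsilon\qquad\text{at every level } j\le j^*.
$$

Nothing is assumed above the oracle level $j^*$. The aim is an error of order $w_{j^*}$.

### 2.1 Validation framework

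Fix $\delta\in(0,1)$ and an integer $M\ge1$. Put $\varepsilon=\delta/20$ and $K=\lceil200\log(8M/\delta)\rceil$.

**First stage.** Split the levels into $M$ groups of at most $\lceil N/M\rceil$ consecutive levels. The groups are processed in parallel on the same slots. Each holds a candidate $c$ and an account, both initially zero, and visits its levels in decreasing order. At level $j$ it proceeds as follows, using a new slot for every probe.

1. Add two units to the account.
2. Draw probes at level $j$, paying one unit for each. A probe *agrees* if $|V-c|\le4w_j$. As soon as agreements outnumber disagreements at this level, move to the next level.
3. If the account is empty and this has not happened, draw one free probe, make it the candidate, and move to the next level.

This takes at most $3\lceil N/M\rceil$ slots and produces candidates $c_1,\dots,c_M$.

**Second stage.** Form the data-dependent grid
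$$
\mathcal J=\{j_0\}\cup\{j:\ 14w_j<|c_a-c_b|\le28w_j\text{ for some }a,b\}.
$$
Use $K$ new slots to draw $K$ probes at every level $j\in\mathcal J$, in parallel. Round them to the nearest multiple of $w_j$, with ties rounded up.

At each level, pass the rounded values to the algorithm of Misra & Gries (1982) with five counters. This algorithm stores five pairs of a value and a count. It never overcounts a value, and it undercounts by at most $K/6$. Let $\tilde\theta_j$ be a value with the largest stored count.

A candidate $c$ *fails* at $j\in\mathcal J$ if $|c-\tilde\theta_j|>7w_j$. Return a candidate $\hat\theta$ whose smallest failing level is as large as possible, counting no failure as $+\infty$.

### 2.2 Statistical guarantees

The account lets the first stage avoid a union bound over levels.

**Lemma 1 (One good candidate).** Under Condition 1, with probability at least $1-7\varepsilon$, the group containing $j^*$ returns a candidate within $5w_{j^*}$ of $\theta$.

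**Proof.** Condition on the past when the group arrives at $j^*$. If $|c-\theta|>5w_{j^*}$, each probe agrees with probability at most $\varepsilon$. The probability that agreements ever take the lead is then at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Any replacement is within $w_{j^*}$ of $\theta$ with probability at least $1-\varepsilon$. Hence, with probability at least $1-3\varepsilon$, the candidate leaving level $j^*$ satisfies $|c-\theta|\le5w_{j^*}$.

At every later level $j<j^*$, this candidate is within $5w_j/2$ of $\theta$. Each probe therefore disagrees with it with conditional probability at most $\varepsilon$.

Suppose that it is replaced at the $s$th later level, after $d$ paid probes at these levels. The account is empty, so $d\ge2s$. Agreements exceed disagreements by one at each completed level, and by at most zero at the last. There have thus been at least $(d-s+1)/2>d/4$ disagreements.

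The disagreement indicators can be coupled below independent Bernoulli$(\varepsilon)$ variables. The running averages of the latter form a reverse martingale. By Doob's inequality, they ever exceed $1/4$ with probability at most $4\varepsilon$. ∎

The next lemma is the folklore fact that $M$ points determine only $O(M)$ scales of distance.

**Lemma 2 (Size of the second grid).** We always have $|\mathcal J|\le4M$.

**Proof.** Let $d_1,\dots,d_{M-1}$ be the gaps between the ordered candidates. If $j\in\mathcal J\setminus\{j_0\}$, the gaps of length at most $28w_j$ sum to more than $14w_j$. Therefore
$$
|\mathcal J|-1\le\sum_{i=1}^{M-1}\ \sum_{j:\,d_i\le28w_j}\frac{d_i}{14w_j}\le(M-1)\bigl(2+1+\tfrac12+\cdots\bigr).\qquad∎
$$

**Theorem 1 (Error of the validation rule).** The rule uses at most $3\lceil N/M\rceil+K$ slots. At any time it runs at most $4M$ probes and stores $O(M)$ probe values and counters. Under Condition 1,
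$$
\mathbb P\bigl(|\hat\theta-\theta|\le19w_{j^*}\bigr)\ge1-\delta.
$$

**Proof.** The resource bounds follow from the construction and Lemma 2.

Condition on the first stage and fix $j\in\mathcal J$ with $j\le j^*$. By Hoeffding's inequality, except with probability $e^{-K/200}\le\delta/(8M)$, at most $K/10$ probes fall outside $[\theta-w_j,\theta+w_j]$. This interval rounds to three values. One of them then has stored count at least $3K/10-K/6>K/10$, which exceeds the count of any value outside the three. Thus $|\tilde\theta_j-\theta|\le2w_j$.

By Lemmas 1 and 2, with probability at least $1-\delta$, this holds for all such $j$ and some candidate $c^*$ is within $5w_{j^*}$ of $\theta$. Then $c^*$ fails at no level $j\le j^*$ of $\mathcal J$, so neither does $\hat\theta$. Consequently
$$
|\hat\theta-c^*|\le14w_j\qquad\text{for all }j\in\mathcal J,\ j\le j^*. \tag{2.1}
$$
In particular, (2.1) holds at $j_0$. If $|\hat\theta-c^*|>14w_{j^*}$, this distance lies in $(14w_j,28w_j]$ for some $j_0<j\le j^*$. That level belongs to $\mathcal J$, contradicting (2.1). The triangle inequality finishes the proof. ∎

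## 3 Bias–variance decomposition for a one-pass Hill estimator

### 3.1 Bias function and oracle error

Let $Q(t)=F^{\leftarrow}(1-1/t)$ and define
$$
B(t)=\sup_{t\le s\le s'}\frac{\bigl|\gamma^{-1}\log\{Q(s')/Q(s)\}-\log(s'/s)\bigr|}{1+\log(s'/s)},
$$
with $B(t)=\infty$ if $t\le1$ or $Q(t)\le0$. This function is non-increasing. By Karamata's representation, it tends to zero under (1.1). The oracle error at sample size $x$ is
$$
E_F(x)=\inf_{t>1}\bigl\{\sqrt{t/x}+B(t)\bigr\}.
$$
With $k=x/t$, this is the usual balance between $k^{-1/2}$ and the bias. It tends to zero as $x\to\infty$.

A finite memory can represent only a bounded range of numbers, so we assume
$$
1/n\le\gamma\le n,\qquad|\log Q(n)|\le n. \tag{3.1}
$$
Every $F$ satisfying (1.1) meets (3.1) for large $n$.

### 3.2 Construction of the probes

Let $n\ge3$ and $\eta=\delta/80$. The levels are the integers $j$ with $16/\eta\le4^j\le n$. For a slot length $\nu\le n$, put
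$$
k_j=4^j,\qquad q_j=\lfloor\eta^2\nu/(6k_j)\rfloor,\qquad w_j=4\cdot2^{-j}/\sqrt\eta.
$$
A probe at level $j$ is computed in three steps.

1. Let $y$ be the maximum of $\log X$ over the first $q_j$ observations, rounded up to a multiple of $n^{-2}$ and clipped to $[-n^3,n^3]$. Here $\log x=-\infty$ for $x\le0$.
2. In the rest of the slot, sum the excesses $\log X-y$ of the first $k_j$ observations with $\log X>y$. Round each excess down to a multiple of $n^{-2}$, and cap the sum at $n^3$.
3. Return $V=\log(\text{sum}/k_j)$. Return zero instead if $q_j=0$, if there are too few exceedances, or if the sum is zero.

Rounding and clipping commute with the running maximum. Both the computation and its result therefore fit in $O(\log n)$ bits.

**Proposition 1 (Accuracy of a probe).** Assume (1.1) and (3.1). If $B(\eta q_j)\le2^{-j}$, then $\mathbb P(|V-\log\gamma|>w_j)\le\delta/20$.

The proof is in Appendix A.1. The levels satisfying $B(\eta q_j)\le2^{-j}$ form an initial segment. If it is non-empty, Condition 1 holds with $\theta=\log\gamma$ and with $j^*$ its last element.

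### 3.3 Upper bound in probability

Take $\nu=\lfloor n/(3\lceil N/M\rceil+K)\rfloor$ and set $\hat\gamma_M=\exp\hat\theta$. If $\nu=0$ or there are no levels, set $\hat\gamma_M=1$.

**Theorem 2 (Oracle inequality under regular variation).** There are an absolute constant $C_0$ and a constant $C_\delta$, depending only on $\delta$, with the following property. Let $1\le M\le\log n$ and
$$
\Lambda_M=\frac{\log n}{M}+\log M.
$$
Then $\hat\gamma_M$ uses at most $C_0M\log n$ bits. If $F$ satisfies (1.1), (3.1) and $C_\delta E_F(n/\Lambda_M)\le1$, then
$$
\mathbb P\bigl(|\hat\gamma_M/\gamma-1|\le C_\delta E_F(n/\Lambda_M)\bigr)\ge1-\delta.
$$

**Proof.** Each of the $O(M)$ stored numbers has $n^{O(1)}$ possible values, which gives the memory bound.

Write $x=E_F(n/\Lambda_M)$, and choose $t>1$ with $\sqrt{t\Lambda_M/n}+B(t)\le2x$. For a constant $a\ge2$, let $j$ be the largest integer with $2^{-j}\ge ax$. Then
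$$
B(t)\le2^{-j},\qquad\frac{n}{4^j\Lambda_M}\ge\frac{a^2t}{4}.
$$
The number of slots is at most $\Lambda_M$ times a constant depending on $\delta$. Choose $a$ large in terms of $\delta$, and then $C_\delta$ so large that $4^j\ge16/\eta$. The second inequality gives $4^j\le n$ and $\eta q_j\ge t$. Hence $j$ is a level and $j\le j^*$.

Theorem 1 now gives $|\log(\hat\gamma_M/\gamma)|\le19w_j\le152ax/\sqrt\eta$ with probability at least $1-\delta$. Enlarging $C_\delta$ yields the claim. ∎

No smoothness of $F$ is needed. For example, the distribution with holes in its support introduced by Lederer et al. (2025), with scaling parameter $s$, has $Q(t)=t^\gamma\{1+O(t^{-\gamma s})\}$ and hence $B(t)=O(t^{-\gamma s})$.

## 4 Optimality under second order conditions

### 4.1 Von Mises classes and main result

Write $r=|\rho|$ and $\alpha(r)=r/(1+2r)$. Fix $D\ge2$, $0<r_1<r_2$ and $\delta\in(0,1/2)$. From now on, constants may depend on these four numbers.

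**Condition 2 (Von Mises class $\mathcal V(r)$).** For some $\gamma,A\in[1/D,D]$,
$$
Q(t)=At^\gamma\exp\int_1^t\frac{b(s)}s\,ds,\qquad|b(t)|\le Dt^{-r},\qquad t>1.
$$

Define the *price of adaptation* $\Lambda^*(n,m)$ as the infimum of those $\Lambda\ge1$ for which some $m$-bit estimator satisfies
$$
\sup_{r\in[r_1,r_2]}\ \sup_{F\in\mathcal V(r)}\mathbb P_F\bigl(|\hat\gamma-\gamma|>(\Lambda/n)^{\alpha(r)}\bigr)\le\delta. \tag{4.1}
$$

**Theorem 3 (Main result: price of adaptation with $m$ bits).** There are $c,C>0$ such that, for all large $n$ and all $m\ge C_0\log n$,
$$
c\Bigl(\log\log n+\frac{(\log n)^2}m\Bigr)\le\Lambda^*(n,m)\le C\Bigl(\log\log n+\frac{(\log n)^2}m\Bigr).
$$
The lower bound holds for every $m\ge1$. The estimator attaining the upper bound does not use $r_1$, $r_2$ or $D$.

**Proof of the upper bound.** On $\mathcal V(r)$ we have $B(t)\le D^2t^{-r}$, so $E_F(x)\le(1+D^2)x^{-\alpha(r)}$ for $x>1$. Also, (3.1) holds uniformly for large $n$. Apply Theorem 2 with $M=\lfloor\min\{m/(C_0\log n),\log n\}\rfloor$. Since $\alpha(r)\ge\alpha(r_1)$, the constant in front of the rate can be absorbed into $\Lambda$. ∎

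**Remark 1 (Known $\rho$).** Take a single probe with $\nu=n$ and with $4^j$ a small multiple of $n^{2\alpha(r)}$. By Proposition 1, it attains the rate $n^{-\alpha(r)}$ with $O(\log n)$ bits. Conversely, the $2^m$ possible outputs of any estimator must approximate every $\gamma\in[1/D,D]$. Any polynomial rate therefore requires $m\gtrsim\log n$.

### 4.2 Change point alternatives

For the lower bound, fix an $m$-bit estimator satisfying (4.1). We may assume $\Lambda\le(\log n)^2$. As in Carpentier & Kim (2015), the alternatives are Pareto laws with a change point.

Put $\Delta_i=4^{-i}$. Let $\mathcal I$ be the set of integers $i$ such that $\Delta_i=8(\Lambda/n)^{\alpha(r^{(i)})}$ for some $r^{(i)}\in[r_1,r_2]$. Set
$$
p_i=\Delta_i^{1/r^{(i)}},\qquad y_i=\log(1/p_i),\qquad a=\alpha(r_1).
$$
Since $np_i\Delta_i^2=8^{1/\alpha(r^{(i)})}\Lambda$, we have, for large $n$,
$$
|\mathcal I|\asymp\log n,\qquad\Lambda\le np_i\Delta_i^2\le C\Lambda,\qquad np_i\ge n^{3a/2}. \tag{4.2}
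$$

Under $\mathbb P_0$, let $Y=\log X$ be standard exponential. For $u\in[0,1]$, let $\mathbb P_{i,u}$ keep the density of $Y$ below $y_i$, and give the excess over $y_i$ the exponential law with rate $1+u\Delta_i$. The Kullback–Leibler divergence of one observation from $\mathbb P_0$ is
$$
p_i\Bigl\{\log(1+u\Delta_i)-\frac{u\Delta_i}{1+u\Delta_i}\Bigr\}\le p_i\Delta_i^2. \tag{4.3}
$$

At $u=1$, the tail index is $\gamma_i=1/(1+\Delta_i)$, with $A=1$ and $b(t)=(1-\gamma_i)\mathbf 1\{t\le1/p_i\}$. This law belongs to $\mathcal V(r^{(i)})$, while $\mathbb P_0$ belongs to every class. The events
$$
\mathcal E_i=\{3\Delta_i/4\le1-\hat\gamma\le9\Delta_i/8\}
$$
are disjoint, and (4.1) gives, for large $n$,
$$
\mathbb P_{i,1}(\mathcal E_i)\ge1-\delta,\qquad\mathbb P_0(\mathcal E_i)\le\delta. \tag{4.4}
$$

Some $i$ has $\mathbb P_0(\mathcal E_i)\le1/|\mathcal I|$. The data processing inequality and (4.2)–(4.4) yield $C\Lambda\ge(1-\delta)\log|\mathcal I|-\log2$. This is the known bound $\Lambda\gtrsim\log\log n$.

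It remains to prove $\Lambda\gtrsim(\log n)^2/m$. For this we may assume $m\le(\log n)^2$.

### 4.3 What the memory retains

The score of one observation in the parameter $u$ is $\Delta_i\psi_{i,u}(Y)$, where
$$
\psi_{i,u}(y)=\Bigl(\frac1{1+u\Delta_i}-(y-y_i)\Bigr)\mathbf 1\{y>y_i\}.
$$
Let $\mathcal L$ be the set of powers of two in $[n^{1-a},n^{1-a/2}]$, so that $|\mathcal L|\asymp\log n$. For $i\in\mathcal I$, $\ell\in\mathcal L$ and large $n$, (4.2) gives
$$
\ell p_i\ge n^{a/2},\qquad\kappa:=\Delta_i\sqrt{\ell p_i}\le n^{-a/5}. \tag{4.5}
$$
For $2\ell\le t\le n$, define the normalized block score
$$
Z_{i,u}(t,\ell)=\frac1{\sqrt{\ell p_i}}\sum_{t-2\ell<s\le t-\ell}\psi_{i,u}(Y_s).
$$
Under $\mathbb P_{i,u}$ it is centred, with variance at most one. Start the algorithm in state $x$ at time $t-2\ell$, feed it data from $\mathbb P_{i,u}$, and put
$$
v_{i,u}(t,\ell;x)=\mathbb E\Bigl[\bigl(\mathbb E[Z_{i,u}(t,\ell)\mid S_t]\bigr)^2\Bigr]\in[0,1].
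$$
This measures how much of the score of a block is still remembered one block later. The delay makes the contributions of different block lengths add up.

**Lemma 3 (Memory budget).** For every $t\le n$,
$$
\sum_{\ell\in\mathcal L,\ 2\ell\le t}\ \sum_{i\in\mathcal I}\mathbb E_0\,v_{i,0}(t,\ell;S_{t-2\ell})\le Cm.
$$

**Lemma 4 (Stability).** For all $i,u,t,\ell$ and every state $x$,
$$
v_{i,u}(t,\ell;x)\le v_{i,0}(t,\ell;x)+C\sqrt\kappa.
$$

The proofs are in Appendices A.2 and A.3.

### 4.4 Proof of the memory lower bound

Lemma 3 shares $m$ bits among order $(\log n)^2$ pairs $(i,\ell)$, but only under $\mathbb P_0$. Under an alternative, the algorithm might notice the relevant threshold and give it all its memory. We therefore kill the algorithm at a rate proportional to the attention it pays to that threshold.

*Step 1: a neglected pair.* Sum Lemma 3 over $t$. Then average over $i$, over $\ell$, and over the residue of $t$ modulo $\ell$. This gives $i$, $\ell$ and $0\le t_0<\ell$ with the following property. Write $t_b=t_0+b\ell$, let $h$ be the largest index with $t_h\le n$, and put $\Sigma_b=S_{t_b}$. For $1\le b<h$, abbreviate
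$$
v_b^u(x)=v_{i,u}(t_{b+1},\ell;x),\qquad Z_b^u=Z_{i,u}(t_{b+1},\ell),
$$
so that $Z_b^u$ is the normalized score of the block $(t_{b-1},t_b]$. Then
$$
\sum_{b=1}^{h-1}\mathbb E_0\,v_b^0(\Sigma_{b-1})\le\frac{Cnm}{\ell(\log n)^2}. \tag{4.6}
$$
By (4.2), we also have $\kappa^2h\le\kappa^2n/\ell\le C\Lambda$.

*Step 2: killing.* Let $\tau=(1-2\delta)^2/20$ and $\lambda=\kappa^2/\tau$. For large $n$, $\lambda\le1$. Take uniform variables $\xi_1,\dots,\xi_h$, independent of each other and of everything else. With $v_h^0\equiv0$ and $A_0=1$, define
$$
A_b=\prod_{s=1}^b\mathbf 1\{\xi_s>\lambda v_s^0(\Sigma_{s-1})\},\qquad\Psi=A_h\mathbf 1_{\mathcal E_i^c},\qquad\phi(u)=\mathbb E_{i,u}\Psi.
$$
The definition of $\Psi$ does not involve $u$. By (4.4) and (4.6),
$$
\phi(0)\ge1-\delta-\frac{C\Lambda m}{\tau(\log n)^2},\qquad\phi(1)\le\delta. \tag{4.7}
$$
Killing occurs at most once. Hence, for every $u$,
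$$
\lambda\sum_{b=1}^{h-1}\mathbb E_{i,u}\bigl[A_{b-1}v_b^0(\Sigma_{b-1})\bigr]=\mathbb P_{i,u}(A_h=0)\le1. \tag{4.8}
$$

*Step 3: $\phi$ varies little.* Fix $u$, and write $\mathbb E=\mathbb E_{i,u}$ and $Z_b=Z_b^u$. The laws form an exponential family, so $\phi'(u)$ is the expectation of $\Psi$ times the total score. Fewer than $3\ell$ observations lie outside blocks $1,\dots,h-1$. Therefore
$$
|\phi'(u)|\le\sqrt3\,\kappa+\kappa\sum_{b=1}^{h-1}|\mathbb E[Z_b\Psi]|. \tag{4.9}
$$

Let $\mathcal F_b$ be generated by the observations and seeds up to time $t_b$, together with $\xi_1,\dots,\xi_b$. By (1.2), the martingale $G_b=\mathbb E[\Psi\mid\mathcal F_b]$ has the form $A_bg_b(\Sigma_b)$, with $0\le g_b\le1$. Put
$$
W_b=A_{b-1}\{g_{b+1}(\Sigma_{b+1})-g_{b-1}(\Sigma_{b-1})\}.
$$
Then
$$
W_b=G_{b+1}-G_{b-1}+(A_{b-1}-A_{b+1})\,g_{b+1}(\Sigma_{b+1}). \tag{4.10}
$$
Orthogonality of martingale increments gives $\sum_b\mathbb E(G_{b+1}-G_{b-1})^2\le2\operatorname{Var}\Psi\le1/2$. Also, $\sum_b(A_{b-1}-A_{b+1})\le2$. Thus $\sum_b\mathbb EW_b^2\le5$.

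The variable $Z_b$ is centred, $\mathcal F_b$-measurable and independent of $\mathcal F_{b-1}$. It follows that $\mathbb E[Z_b\Psi]=\mathbb E[Z_b(G_{b+1}-G_{b-1})]$. The last term of (4.10) vanishes unless $\min(\xi_b,\xi_{b+1})\le\lambda$, and this event is independent of $Z_b$. Hence
$$
|\mathbb E[Z_b\Psi]|\le2\lambda+|\mathbb E[Z_bW_b]|.
$$

Now $W_b$ is determined by $\mathcal F_{b-1}$ and $\Sigma_{b+1}$, and it vanishes when $A_{b-1}=0$. Replacing $Z_b$ by its conditional expectation given these, we obtain
$$
|\mathbb E[Z_bW_b]|\le\bigl(\mathbb E[A_{b-1}v_b^u(\Sigma_{b-1})]\bigr)^{1/2}\bigl(\mathbb EW_b^2\bigr)^{1/2}.
$$
Insert these bounds in (4.9). The Cauchy–Schwarz inequality, Lemma 4 and (4.8) give
$$
\begin{aligned}
|\phi'(u)|&\le\sqrt3\,\kappa+2\kappa\lambda h+\kappa\sqrt{5(\lambda^{-1}+Ch\sqrt\kappa)}\\
&\le\sqrt3\,\kappa+C\kappa\Lambda/\tau+\sqrt{5\tau+C\Lambda\sqrt\kappa}.
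\end{aligned}
$$
By (4.5) and $\Lambda\le(\log n)^2$, the last expression is $\sqrt{5\tau}+o(1)=(1-2\delta)/2+o(1)$. This holds uniformly in $u$ and in the estimator.

*Step 4: conclusion.* Integrating over $u\in[0,1]$ and using (4.7), we find
$$
\frac{C\Lambda m}{\tau(\log n)^2}\ge\frac{1-2\delta}2-o(1).
$$
Thus $\Lambda\gtrsim(\log n)^2/m$, which completes the proof of Theorem 3. ∎

## 5 Discussion

A logarithmic grid of Hill estimators, stored to polynomial precision, occupies order $(\log n)^2$ bits. Theorem 3 shows that this is nearly the least memory with which the optimal adaptive rate can be reached in one pass. A factor $\log\log n$ can be saved. Beyond that, every saving in memory costs a proportional loss in effective sample size.

Our constants are far from optimized, and we make no claim about performance at moderate $n$. The lower bound uses the one-pass structure through (1.2). We leave open the trade-off for estimators that may read the sample several times.

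## Appendix (Proofs)

### A.1 Proof of Proposition 1

Drop the index $j$ and put $\sigma=2^{-j}$, so that $n^{-1/2}\le\sigma\le\sqrt\eta/4$. Write $X=Q(P)$ with $P$ standard Pareto. At first, ignore the clipping and the cap, and extend the slot to an infinite sequence.

The maximum $P^*$ of the first $q$ Pareto variables lies in $[\eta q,q/\eta]$ with probability at least $1-2\eta$. Condition on these variables and assume this event. Note that $\eta q>1$, because $B(\eta q)$ is finite.

Let $T=1/\bar F(e^y)$. Then $Q(P)>e^y$ if and only if $P>T$. In particular $T\ge P^*$, and since $n^{-2}\le\gamma/n$,
$$
\log Q(P^*)\le\log Q(T)\le y\le\log Q(P^*)+\gamma/n.
$$
With $x=\log(T/P^*)$, the bound $B(P^*)\le1/4$ gives $x-(1+x)/4\le1/n$. Hence $x\le1$ and $T\le eq/\eta\le n$.

The waiting time for $k$ exceedances has mean $kT\le\eta\nu/2$. At least $\nu/2$ observations remain in the slot. By Markov's inequality, they contain $k$ exceedances with probability at least $1-\eta$.

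The exceedances have the form $P=Te^{E_s}$, with $E_1,\dots,E_k$ independent standard exponentials. Let $\bar E$ be their mean and $\hat H$ the mean of the rounded excesses. Since $B(T)\le\sigma$,
$$
|\hat H/\gamma-1|\le|\bar E-1|+\sigma(1+\bar E)+2/n.
$$
By Chebyshev's inequality, $|\bar E-1|\le\sigma/\sqrt\eta$ with probability at least $1-\eta$. In that case,
$$
|\hat H/\gamma-1|\le\sigma(\eta^{-1/2}+5)\le w/2\le1/2,
$$
so $|\log\hat H-\log\gamma|\le w$. The total probability of failure is at most $4\eta=\delta/20$.

On these events, (3.1) and $1<T\le n$ give $|y|\le n+1+n(1+2\log n)\le n^3$. The sum is at most $3k\gamma/2\le n^3$. The clipping and the cap therefore do not affect the result. ∎

### A.2 Proof of Lemma 3

Work under $\mathbb P_0$. Fix $t$ and $\ell$, and write $\psi_i=\psi_{i,0}$ and $Z=(Z_{i,0}(t,\ell))_{i\in\mathcal I}$. We first show that
$$
\mathbb E\,e^{\langle z,Z\rangle}\le e^{C_1|z|^2}\qquad\text{whenever }|z|\le z_0:=n^{a/8}. \tag{A.1}
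$$
One observation contributes the centred variable $\zeta=\sum_iz_i\psi_i(Y)/\sqrt{\ell p_i}$. We have $|\zeta|\le\omega(1+Y)$, where $\omega=\sum_i|z_i|/\sqrt{\ell p_i}$. By (4.5), $\omega(1+\log n)\le1/2$ for large $n$.

For $y_{i'}\le y_i\le\log n$, conditioning on $Y>y_i$ gives
$$
\frac{\mathbb E\bigl[|\psi_i\psi_{i'}|e^{\omega(1+Y)}\bigr]}{\sqrt{p_ip_{i'}}}\le C(1+y_i-y_{i'})e^{-(y_i-y_{i'})/2}\le C2^{-|i-i'|}.
$$
The last step uses $|y_i-y_{i'}|=|i-i'|\log16+O(1)$, which follows from (4.2). Hence $\mathbb Ee^\zeta\le1+\mathbb E[\zeta^2e^{|\zeta|}]\le1+C_1|z|^2/\ell$. This proves (A.1).

Let $\mathcal B$ denote the observations and seeds in $(t-2\ell,t-\ell]$. They are independent of $S_{t-2\ell}$. Given $S_{t-2\ell}=x$ and $S_t=x'$, let $\mu$ be the conditional mean of $Z$. Let $d$ be the Kullback–Leibler divergence of the conditional law of $\mathcal B$ from its unconditional law.

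The variational inequality for relative entropy and (A.1) give $d\ge\langle z,\mu\rangle-C_1|z|^2$ for $|z|\le z_0$. Take $z$ in the direction of $\mu$, with length $\min\{|\mu|/(2C_1),z_0\}$. This yields
$$
|\mu|^2\le4C_1d+4d^2/z_0^2. \tag{A.2}
$$

By Bayes' formula, $d\le-\log\mathbb P(S_t=x'\mid S_{t-2\ell}=x)$. There are $2^m$ states, so $\mathbb P(d>m\log2+s)\le e^{-s}$ for $s>0$. Thus $\mathbb Ed^2\le Cm^2$.

Next, $\mathbb Ed$ is the conditional mutual information of $\mathcal B$ and $S_t$ given $S_{t-2\ell}$. The pair $(S_{t-2\ell},\mathcal B)$ determines $S_{t-\ell}$ and affects $S_t$ only through it. With $H$ denoting entropy,
$$
\mathbb Ed=H(S_t\mid S_{t-2\ell})-H(S_t\mid S_{t-\ell}).
$$
Over consecutive powers of two these differences telescope, and their sum is at most $m\log2$.

The left side of the lemma is the sum of $\mathbb E|\mu|^2$ over $\ell$. By (A.2), it is at most $Cm+Cm^2n^{-a/4}\log n$. Since $m\le(\log n)^2$, this is $O(m)$. ∎

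### A.3 Proof of Lemma 4

Fix $i,t,\ell,x$, and abbreviate $Z_u$, $v_u$ and $\mathbb E_u$. We have
$$
v_u=\sup_f\mathbb E_u[2Z_uf-f^2],
$$
where $f$ ranges over functions of $S_t$. The supremum is attained at $f^*=\mathbb E_u[Z_u\mid S_t]$. Moreover, $\mathbb E_u(f^*)^4\le\mathbb E_uZ_u^4\le3+9/(\ell p_i)\le12$.

For $R\ge1$, let $f$ be $f^*$ clipped to $[-R,R]$. Then
$$
v_u=\mathbb E_u[2Z_uf-f^2]+\mathbb E_u(f^*-f)^2\le\mathbb E_u[2Z_uf-f^2]+12/R^2.
$$

The difference $|Z_u-Z_0|$ is at most $\Delta_i/\sqrt{\ell p_i}$ times a binomial variable with parameters $\ell$ and $p_i$. Its $L^2$ norm is therefore at most $\sqrt2\,\kappa$, and replacing $Z_u$ by $Z_0$ above costs at most $CR\kappa$.

The variable $J=2Z_0f-f^2$ has second moment at most $CR^4$ under both laws. Let $\mathsf h$ be the $L^2$ distance between the square roots of the two densities of the $2\ell$ observations involved. Its square is at most the Kullback–Leibler divergence, so (4.3) gives $\mathsf h^2\le2\kappa^2$. By the Cauchy–Schwarz inequality,
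$$
|\mathbb E_uJ-\mathbb E_0J|\le\mathsf h\,\bigl(2\mathbb E_uJ^2+2\mathbb E_0J^2\bigr)^{1/2}\le CR^2\kappa.
$$
Since $\mathbb E_0J\le v_0$, we obtain $v_u\le v_0+C(R^{-2}+R^2\kappa)$. Take $R=\kappa^{-1/4}$. ∎

## References

Assadi, S. & Wang, C. (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *Proc. STOC*.

Belzile, L. R. & Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Boucheron, S. & Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9**, 2751–2792.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. & Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. STOC*.

Braverman, M., Garg, S. & Woodruff, D. P. (2020). The coin problem with applications to data streams. *Proc. FOCS*.

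Carpentier, A. & Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25**, 1133–1144.

Dagan, Y. & Shamir, O. (2018). Detecting correlations with little memory and communication. *Proc. COLT*.

Hall, P. & Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

Hellman, M. E. & Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41**, 765–782.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163–1174.

Lederer, J., Sabourin, A. & Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

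Misra, J. & Gries, D. (1982). Finding repeated elements. *Sci. Comput. Program.* **2**, 143–152.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Proc. NeurIPS*.

Szabó, B. & van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* **48**, 2347–2380.

Wu, Z., Wang, Z. & Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
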